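# A short proof of the small parameter limit for discrete-time partially observed risk-sensitive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albertini and Dai Pra proved that the value functions of a finite horizon, partially observed risk-sensitive control problem converge, uniformly on compact sets, to the solution of a minimax recursion. Their theorem assumes bounded continuous costs, a compact control space, and large deviation and regularity conditions on the kernels. We give a short, self-contained proof that uses only part of these assumptions.

## 1 Introduction

The link between exponential cost criteria and deterministic games goes back to the linear quadratic theory of Jacobson [10] and Whittle [18]. For nonlinear systems it emerges when the noise tends to zero and the risk aversion grows at the matching rate; see [9, 7] for complete observation. Under partial observation, Whittle [19] studied the limit formally. James, Baras and Elliott [11] established it for a class of discrete-time systems with Gaussian noise, and Baras and James [4] treated finite state models.

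Albertini and Dai Pra [2] proved a general discrete-time theorem, in which states and observations take values in metric spaces and the kernels satisfy uniform Laplace principles. The cost is

$$
J^\epsilon(u)=\epsilon\log \mathbb E\exp\Big[\epsilon^{-1}\Big(\sum_{n=0}^{N-1}g_n(X_n,u_n)+g_N(X_N)\Big)\Big]. \tag{1.1}
$$

Under their Assumption A, the value functions converge as $\epsilon\to0$ to the solution of a minimax recursion [2, Theorem 1]. For systems driven by independent noises, they identify this recursion with that of a dynamic game [2, Section 4.4]. The ergodic problem is studied in [3].

The proof in [2], the only one we know at this level of generality, propagates large deviation properties of the filter. It shows that exponentially tight, uniform large deviation families are stable under state augmentation, composition, contraction and conditioning. Tails and level sets have to be followed through these operations, and conditioning takes a covering argument and several truncations.

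Here we prove the same theorem by propagating only continuity. We let kernels act on functions through $L^{1/\epsilon}$ norms and adjoin the value $\epsilon=0$, so that the stochastic recursion and its limit become one formula. That formula consists of compositions, products, quotients and a minimum over a compact set. Once test functions may depend on a parameter, continuity passes through all these operations. Only two facts about the data then need an argument: the given kernels preserve continuity (Proposition 3.1), and the scaled logarithm of the observation density converges (Proposition 3.2). We use neither exponential tightness nor items 2 and 3 of Assumption A, which concern the dependence of the state rate function on its parameters.

Several ingredients are borrowed.

- The model and the information measure come from [2]. So does the idea of comparing a density with its integral against a bump function.
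- Operators on functions dual to the filtering recursion, and their counterparts with suprema, appear in [11].
- The description of large deviations by $L^{1/\epsilon}$ norms is taken from Puhalskii [13]. Logarithmic Laplace functionals and their limits are also treated as a single class in [1].
- For fixed $\epsilon>0$, Proposition 3.1 is a classical result on varying measures and integrands [12, 16]. Its large deviation analogues underlie the theory of mixtures [5, 6], [14, Appendix D]. For large deviations of conditional kernels, see [17].

No result of these works is assumed. Besides elementary topology and integration theory, we use Minkowski's inequality, Dini's theorem and Scheffé's lemma.

Section 2 fixes the notation and Section 3 proves the two propositions. Section 4 states and proves the theorem, and Section 5 treats complete observation. The Appendix contains the routine verification of the dynamic programming equation.

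## 2 Preliminary notions

All spaces are metric, all measures are Borel, and $B(y,r)$ denotes an open ball. Since only small $\epsilon$ matters, we take $\epsilon\le1$.

**Definition 2.1** Probability measures $M^\epsilon(dx;\theta)$ on $\mathcal X$, indexed by $0<\epsilon\le 1$ and $\theta\in\Theta$, form a *weakly uniform large deviation family* (WULDF) with rate function $H:\mathcal X\times\Theta\to(-\infty,+\infty]$ if:

i) the set $\{x:H(x;\theta)\le L\}$ is compact for all $\theta\in\Theta$ and $L\in\mathbb R$;

ii) for every bounded continuous $\Phi:\mathcal X\to\mathbb R$, uniformly for $\theta$ in compact sets,

$$
\lim_{\epsilon\to0}\epsilon\log\int e^{\Phi(x)/\epsilon}M^\epsilon(dx;\theta)=\sup_x\,[\Phi(x)-H(x;\theta)]. \tag{2.1}
$$

This is [2, Definition 2.5] for probability measures. It is also called the uniform Laplace principle on compact sets [8, 15]. Taking $\Phi=0$ gives $\inf_xH(x;\theta)=0$.

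Let $\mathcal E$ be the set $[0,1]$ with the metric $d(\epsilon,\epsilon')=\max(\epsilon,\epsilon')$ for $\epsilon\ne\epsilon'$. Every $\epsilon>0$ is isolated in $\mathcal E$, while convergence to $0$ has its usual meaning.

**Lemma 2.2** *Let $S$ be a metric space.*

*(a) A real function $(\epsilon,s)\mapsto f^\epsilon(s)$ is continuous on $\mathcal E\times S$ if and only if $f^\epsilon$ is continuous for each $\epsilon>0$ and $f^\epsilon\to f^0$ uniformly on compact sets as $\epsilon\to0$.*

*(b) If $U$ is a compact metric space and $w:S\times U\to\mathbb R$ is continuous, then $\inf_{u}w(\cdot,u)$ is continuous.*

*Proof.* (a) Let $f$ be continuous. If uniform convergence failed on some compact set, we could find $\epsilon_k\to0$ and $s_k\to s$ with $|f^{\epsilon_k}(s_k)-f^0(s_k)|$ bounded away from zero. But both terms tend to $f^0(s)$.

For the converse, only sequences $(\epsilon_k,s_k)\to(0,s)$ need attention. The convergence is uniform on the compact set $K=\{s,s_1,s_2,\dots\}$. Hence $f^0$ is continuous on $K$ and $f^{\epsilon_k}(s_k)\to f^0(s)$.

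(b) If $s_k\to s$, then $w$ is uniformly continuous on $K\times U$, with $K$ as above. Thus $w(s_k,\cdot)\to w(s,\cdot)$ uniformly. ∎

Consider now finite measures $M^\epsilon(dx;\theta)$ and a function $H(x;\theta)$ that is bounded below in $x$ for each $\theta$. No relation between them is assumed. The *transform* of this pair acts on bounded Borel functions $f\ge0$ by

$$
\mathsf M^\epsilon_\theta f=\Big(\int f^{1/\epsilon}\,dM^\epsilon(\cdot\,;\theta)\Big)^{\epsilon}\quad(\epsilon>0),\qquad 
\mathsf M^0_\theta f=\sup_x f(x)e^{-H(x;\theta)}. \tag{2.2}
$$

It is monotone and positively homogeneous in $f$. For a WULDF with its rate function, $\mathsf M^\epsilon_\theta1=1$ for all $\epsilon\in\mathcal E$.

**Definition 2.3** A *test function* on $\mathcal X$, with parameter $s$ in a metric space $S$, is a continuous map

$$
\mathcal E\times S\times\mathcal X\to[0,\infty),\qquad(\epsilon,s,x)\mapsto f^\epsilon_s(x),
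$$

that is bounded on $\mathcal E\times K\times\mathcal X$ for each compact $K\subset S$. A transform $\mathsf M$ is *Feller* if $(\epsilon,\theta,s)\mapsto\mathsf M^\epsilon_\theta f^\epsilon_s$ is continuous for every $S$ and every such test function.

A product of test functions is a test function in the combined parameters. Setting two parameters equal also gives a test function.

## 3 Propagation of continuity

**Proposition 3.1** (Kernels) *Let $M^\epsilon(dx;\theta)$ be a WULDF with rate function $H$, weakly continuous in $\theta$ for each $\epsilon>0$. Then its transform is Feller.*

*Proof.* For bounded continuous $f$, put $\|f\|_{\epsilon,\theta}=\mathsf M^\epsilon_\theta|f|$. This is a monotone seminorm with $\|1\|_{\epsilon,\theta}=1$. For $\epsilon>0$, the triangle inequality is Minkowski's.

First fix a bounded continuous $f\ge0$. For $\delta>0$, apply (2.1) to $\Phi=\log(f+\delta)$. Together with weak continuity and Lemma 2.2(a), this shows that $\|f+\delta\|_{\epsilon,\theta}$ is continuous on $\mathcal E\times\Theta$. It differs from $\|f\|_{\epsilon,\theta}$ by at most $\delta$. Therefore

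$$
(\epsilon,\theta)\mapsto\|f\|_{\epsilon,\theta}\quad\text{is continuous.} \tag{3.1}
$$

Now take a test function and a sequence $(\epsilon_k,\theta_k,s_k)\to(\epsilon,\theta,s)$. Write $f_k=f^{\epsilon_k}_{s_k}$ and $f=f^\epsilon_s$. The functions $D_k=|f_k-f|$ have a common bound $c>0$. Form the usual Lipschitz envelopes

$$
h_m(x)=\sup\{D_k(x')-m\,d(x,x'):k\ge m,\ x'\in\mathcal X\}.
$$

Each $h_m$ is $m$-Lipschitz, and $0\le D_k\le h_m\le c$ for $k\ge m$. The sequence $h_m$ decreases. Terms with $d(x,x')>c/m$ are negative, so continuity of the test function at $(\epsilon,s,x)$ gives

$$
h_m(x)\le\sup\{D_k(x'):k\ge m,\ d(x,x')\le c/m\}\longrightarrow0.
$$

It follows that $\|h_m\|_{\epsilon,\theta}\to0$. For $\epsilon>0$ this is dominated convergence. For $\epsilon=0$, Dini's theorem gives $h_m\to0$ uniformly on each compact set $\{H(\cdot\,;\theta)\le L\}$, and outside that set $h_me^{-H}\le ce^{-L}$.

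For $k\ge m$, the triangle inequality yields

$$
\big|\|f_k\|_{\epsilon_k,\theta_k}-\|f\|_{\epsilon,\theta}\big|
\le\|h_m\|_{\epsilon_k,\theta_k}+\big|\|f\|_{\epsilon_k,\theta_k}-\|f\|_{\epsilon,\theta}\big|.
$$

By (3.1), the right side tends to $\|h_m\|_{\epsilon,\theta}$ as $k\to\infty$. Let $m\to\infty$. ∎

**Proposition 3.2** (Densities) *Let $Q^\epsilon(dy;x)=q^\epsilon(y;x)\alpha(dy)$ be a WULDF on $\mathcal Y$, with parameter $x\in\mathcal X$ and a finite, jointly continuous rate function $H$. Assume that:*

*1. every ball has positive $\alpha$-measure, and each $q^\epsilon$ is strictly positive and jointly continuous;*

*2. for all compact $K\subset\mathcal Y$, $C\subset\mathcal X$ and all $\delta>0$, there are $\delta',\epsilon'>0$ such that*

$$
|\epsilon\log q^\epsilon(y;x)-\epsilon\log q^\epsilon(y';x)|<\delta
$$

*whenever $y,y'\in K$, $d(y,y')<\delta'$, $x\in C$ and $\epsilon<\epsilon'$.*

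*Then the transform $\mathsf Q$ is Feller, and the function*

$$
p^\epsilon_y(x)=\big(q^\epsilon(y;x)\big)^\epsilon\quad(\epsilon>0),\qquad p^0_y(x)=e^{-H(y;x)} \tag{3.2}
$$

*is continuous on $\mathcal E\times\mathcal Y\times\mathcal X$.*

*Proof.* By Scheffé's lemma, pointwise convergence of probability densities to a probability density implies convergence in $L^1$. Hence $Q^\epsilon(\cdot\,;x)$ is weakly continuous in $x$, and $\mathsf Q$ is Feller by Proposition 3.1.

Each $p^\epsilon$, including $p^0$, is continuous. It remains to consider $(\epsilon_k,y_k,x_k)\to(0,y,x)$ with $\epsilon_k>0$. Put $\ell_k(\eta)=\epsilon_k\log q^{\epsilon_k}(\eta;x_k)$. We must show that $\ell_k(y_k)\to-H(y;x)$.

Fix $\delta>0$. There is an integer $m$ such that

$$
|\ell_k(\eta)-\ell_k(y_k)|\le\delta\qquad\text{for all }k\ge m,\ \eta\in B(y,1/m). \tag{3.3}
$$

Otherwise, for each $m$ some $k_m\ge m$ and $\eta_m\in B(y,1/m)$ would violate the inequality. Since $d(\eta_m,y_{k_m})\to0$ and $\epsilon_{k_m}\to0$, this contradicts hypothesis 2 for the compact sets $K=\{y\}\cup\{y_k\}_k\cup\{\eta_m\}_m$ and $C=\{x\}\cup\{x_k\}_k$.

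Increasing $m$, we may also assume that $H(\cdot\,;x)\ge H(y;x)-\delta$ on $B=B(y,1/m)$. Let $B'=B(y,1/(2m))$. By (3.3), the probability density $q^{\epsilon_m}(\cdot\,;x_m)$ is bounded away from zero on $B$. Together with hypothesis 1, this gives

$$
0<\alpha(B')\le\alpha(B)<\infty.
$$

Choose a continuous $\varphi:\mathcal Y\to[0,1]$ equal to $1$ on $B'$ and to $0$ outside $B$. For $k\ge m$, (3.3) implies

$$
\ell_k(y_k)-\delta+\epsilon_k\log\alpha(B')\ \le\ \log\mathsf Q^{\epsilon_k}_{x_k}\varphi\ \le\ \ell_k(y_k)+\delta+\epsilon_k\log\alpha(B).
$$

The middle term converges to $\log\mathsf Q^0_x\varphi$, which lies between $-H(y;x)$ and $-H(y;x)+\delta$. Thus $\limsup_k|\ell_k(y_k)+H(y;x)|\le2\delta$, and $\delta$ was arbitrary. ∎

## 4 The small parameter limit under partial observation

### 4.1 The model

We use the model of [2]. The state space $\mathcal X$ and the observation space $\mathcal Y$ are metric spaces, and the control space $U$ is a compact metric space. The initial values $X_0=\xi$ and $Y_0=y_0$ are deterministic. An admissible control is a sequence $u_n=u_n(Y_0,\dots,Y_n)$, $0\le n<N$, of Borel functions with values in $U$.

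Given the history up to time $n$, the state $X_{n+1}$ is drawn from a probability kernel $P^\epsilon_n(\cdot\,;X_n,u_n)$. The observation $Y_{n+1}$ is then drawn from $Q^\epsilon_{n+1}(\cdot\,;X_{n+1})$, where

$$
Q^\epsilon_{n+1}(dy;x)=q^\epsilon_{n+1}(y;x)\alpha(dy),\qquad q^\epsilon_{n+1}>0,
$$

and $\alpha$ is $\sigma$-finite. The cost to be minimized is (1.1).

### 4.2 Information measure and dynamic programming

The information vector $Z_n=(Y_0,\dots,Y_n,u_0,\dots,u_{n-1})$ takes values in $\mathcal Z_n=\mathcal Y^{n+1}\times U^n$. We write points of $\mathcal Z_{n+1}$ as $z'=(z,u,y)$, with $z\in\mathcal Z_n$.

The filter $P^{f,\epsilon}_n$, the information measure $P^{I,\epsilon}_n$ and the law $P^{O,\epsilon}_n$ of the next observation are defined by $P_0^{f,\epsilon}=P_0^{I,\epsilon}=\delta_\xi$ and

$$
\begin{aligned}
\rho^\epsilon_n(z')&=\int\!\!\int q^\epsilon_{n+1}(y;x')\,P^\epsilon_n(dx';x,u)\,P^{f,\epsilon}_n(dx;z),\\
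P^{f,\epsilon}_{n+1}(A;z')&=\frac1{\rho^\epsilon_n(z')}\int\!\!\int_A q^\epsilon_{n+1}(y;x')\,P^\epsilon_n(dx';x,u)\,P^{f,\epsilon}_n(dx;z),\\
P^{I,\epsilon}_{n+1}(A;z')&=\frac1{\rho^\epsilon_n(z')}\int e^{g_n(x,u)/\epsilon}\int_A q^\epsilon_{n+1}(y;x')\,P^\epsilon_n(dx';x,u)\,P^{I,\epsilon}_n(dx;z),\\
P^{O,\epsilon}_n(A;z,u)&=\int\!\!\int Q^\epsilon_{n+1}(A;x')\,P^\epsilon_n(dx';x,u)\,P^{f,\epsilon}_n(dx;z).
\end{aligned}\tag{4.1}
$$

The value functions are given by the dynamic programming equation

$$
\begin{aligned}
V^\epsilon_N(z)&=\epsilon\log\int e^{g_N(x)/\epsilon}P^{I,\epsilon}_N(dx;z),\\
V^\epsilon_n(z)&=\inf_{u\in U}\epsilon\log\int e^{V^\epsilon_{n+1}(z,u,y)/\epsilon}P^{O,\epsilon}_n(dy;z,u).
\end{aligned}\tag{4.2}
$$

Under the assumptions below, our proof also shows that these formulas are well defined. The Appendix verifies that (4.2) gives the optimal cost.

### 4.3 Small parameter limit

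The following conditions are imposed for all relevant $n$.

**ASSUMPTION A′**

1. The kernels $P^\epsilon_n(dx';x,u)$ form a WULDF with rate function $H^P_n(x';x,u)$, and each is weakly continuous in $(x,u)$.
2. The kernels $Q^\epsilon_n(dy;x)$ form a WULDF with a finite, jointly continuous rate function $H^Q_n(y;x)$.
3. Every ball of $\mathcal Y$ has positive $\alpha$-measure, and each $q^\epsilon_n$ is jointly continuous.
4. The densities $q^\epsilon_n$ satisfy hypothesis 2 of Proposition 3.2.
5. For each compact $K\subset\mathcal Y$, the functions $\epsilon\log q^\epsilon_n$ are bounded above on $K\times\mathcal X$, uniformly in $\epsilon$.
6. The costs $g_n$ are bounded and continuous.

These six conditions are contained, respectively, in items 1, 4, 5, 6, 7 and 8 of Assumption A in [2]. The theorem below therefore includes [2, Theorem 1].

Let $H^f_0=H^I_0$ equal $0$ at $\xi$ and $+\infty$ elsewhere. For $z'=(z,u,y)$, define

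$$
\begin{aligned}
H^O_n(y;z,u)&=\inf_{x,x'}\big[H^Q_{n+1}(y;x')+H^P_n(x';x,u)+H^f_n(x;z)\big],\\
H^f_{n+1}(x';z')&=H^Q_{n+1}(y;x')+\inf_x\big[H^P_n(x';x,u)+H^f_n(x;z)\big]-H^O_n(y;z,u),\\
H^I_{n+1}(x';z')&=H^Q_{n+1}(y;x')+\inf_x\big[H^P_n(x';x,u)+H^I_n(x;z)-g_n(x,u)\big]-H^O_n(y;z,u).
\end{aligned}\tag{4.3}
$$

**Theorem 1** *Under Assumption A′, for $n=0,\dots,N$, the functions $V^\epsilon_n$ converge as $\epsilon\to0$, uniformly on compact subsets of $\mathcal Z_n$, to bounded continuous functions $V_n$. The limits satisfy*

$$
\begin{aligned}
V_N(z)&=\sup_x\,[g_N(x)-H^I_N(x;z)],\\
V_n(z)&=\inf_{u\in U}\sup_{y\in\mathcal Y}\,[V_{n+1}(z,u,y)-H^O_n(y;z,u)].
\end{aligned}\tag{4.4}
$$

We first check that the normalizations make sense. Since $q^\epsilon_{n+1}(y;\cdot)$ is positive and bounded, induction shows that $0<\rho_n^\epsilon<\infty$ and that $P_n^{f,\epsilon}$ is a probability measure. Since $0\le H^Q_{n+1}<\infty$ and $\inf_{x'}H^P_n(x';x,u)=0$, induction also shows that $H^O_n$ is finite and $\inf_xH^f_n(x;z)=0$.

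The recursions with superscripts $f$ and $I$ differ only through $g_n$. With $c_n=\sum_{k<n}\|g_k\|_\infty$, they therefore give

$$
e^{-c_n/\epsilon}P^{f,\epsilon}_n\le P^{I,\epsilon}_n\le e^{c_n/\epsilon}P^{f,\epsilon}_n,\qquad H^f_n-c_n\le H^I_n\le H^f_n+c_n.
$$

For $z\in\mathcal Z_n$, let $\mathsf F_z$ and $\mathsf I_z$ be the transforms (2.2) of the pairs $(P^{f,\epsilon}_n,H^f_n)$ and $(P^{I,\epsilon}_n,H^I_n)$. We suppress the index $\epsilon\in\mathcal E$ from now on. We have just shown that

$$
\mathsf F_z1=1,\qquad e^{-c_n}\le\mathsf I_z1\le e^{c_n}. \tag{4.5}
$$

For a given $n<N$, let $\mathsf P$ and $\mathsf Q$ be the transforms of $(P^\epsilon_n,H^P_n)$ and $(Q^\epsilon_{n+1},H^Q_{n+1})$, and let $p_y$ be the function (3.2) for the latter pair. Write $\mathsf P_uf$ and $\mathsf Qh$ for the functions $x\mapsto\mathsf P_{(x,u)}f$ and $x\mapsto\mathsf Q_xh$. Section 3 supplies two facts.

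**(i)** The function $p_y$ is a test function on $\mathcal X$ with parameter $y$. Continuity is Proposition 3.2, and the bound follows from item 5 and $p^0\le1$.

**(ii)** If $f_s$ and $h_s$ are test functions on $\mathcal X$ and $\mathcal Y$ respectively, then $\mathsf P_uf_s$ and $\mathsf Qh_s$ are test functions on $\mathcal X$, with parameters $(u,s)$ and $s$. Indeed, $\mathsf P$ and $\mathsf Q$ are Feller by Propositions 3.1 and 3.2, and neither increases the supremum of a function.

The recursions (4.1) and (4.3) now take a common form. For all $\epsilon\in\mathcal E$,

$$
\mathsf F_{(z,u,y)}f=\frac{\mathsf F_z\mathsf P_u(p_yf)}{\mathsf F_z\mathsf P_up_y},\qquad
\mathsf I_{(z,u,y)}f=\frac{\mathsf I_z\big(e^{g_n(\cdot,u)}\,\mathsf P_u(p_yf)\big)}{\mathsf F_z\mathsf P_up_y}. \tag{4.6}
$$

The denominator equals $(\rho^\epsilon_n(z,u,y))^\epsilon$ for $\epsilon>0$ and $e^{-H^O_n(y;z,u)}$ for $\epsilon=0$, so it is strictly positive. Likewise, for bounded Borel $h\ge0$ on $\mathcal Y$,

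$$
\mathsf F_z\mathsf P_u\mathsf Qh=
\begin{cases}
\big(\int h(y)^{1/\epsilon}P^{O,\epsilon}_n(dy;z,u)\big)^\epsilon,&\epsilon>0,\\[2pt]
\sup_y h(y)e^{-H^O_n(y;z,u)},&\epsilon=0.
\end{cases}\tag{4.7}
$$

For $\epsilon>0$, these identities raised to the power $1/\epsilon$ are the integrated forms of (4.1). For $\epsilon=0$, interchanging suprema gives

$$
\mathsf F_z\mathsf P_u\psi=\sup_{x'}\psi(x')\exp\Big(-\inf_x\big[H^P_n(x';x,u)+H^f_n(x;z)\big]\Big).
$$

The same formula holds for $\mathsf I_z(e^{g_n(\cdot,u)}\mathsf P_u\psi)$, with $H^I_n-g_n$ in place of $H^f_n$. Substituting $\psi=p_y$, $\psi=p_yf$ and $\psi=\mathsf Qh=\sup_yh(y)p_y$, and using (4.3), gives the stated identities.

The theorem follows from the next proposition, which is proved at the end of the section.

**Proposition 4.1** *Under Assumption A′, the transforms $\mathsf F$ and $\mathsf I$ are Feller at each time $n=0,\dots,N$.*

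*Proof of Theorem 1.* Define $V^0_n=V_n$ by (4.4). Put $v_n=\exp V^\epsilon_n$ and $c=\sum_{k=0}^N\|g_k\|_\infty$. We show by backward induction that $v_n$ is continuous on $\mathcal E\times\mathcal Z_n$, with values in $[e^{-c},e^c]$.

For $n=N$ we have $v_N(z)=\mathsf I_ze^{g_N}$, and the claim follows from Proposition 4.1 and (4.5).

Suppose it holds for $n+1$. Then $v_{n+1}(z,u,\cdot)$ is a test function on $\mathcal Y$ with parameter $(z,u)$. In particular, the integral in (4.2) is well defined. By (4.7), both (4.2) and (4.4) read

$$
v_n(z)=\inf_{u\in U}\ \mathsf F_z\mathsf P_u\mathsf Q\,v_{n+1}(z,u,\cdot). \tag{4.8}
$$

By (ii) and Proposition 4.1, the expression under the infimum is continuous in $(\epsilon,z,u)$. It lies in $[e^{-c},e^c]$, because the three transforms are monotone and preserve constants. Lemma 2.2(b) completes the induction.

Thus $V^\epsilon_n=\log v_n$ is bounded and continuous on $\mathcal E\times\mathcal Z_n$. Lemma 2.2(a) gives the theorem. ∎

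*Proof of Proposition 4.1.* At time $0$, both transforms are evaluation at $\xi$, which is Feller. Suppose the claim holds at time $n$, and let $f_s$ be a test function on $\mathcal X$. By (i), (ii) and item 6, the functions

$$
\mathsf P_up_y,\qquad\mathsf P_u(p_yf_s),\qquad e^{g_n(\cdot,u)}\,\mathsf P_u(p_yf_s)
$$

are test functions with parameter $(u,y,s)$. By the induction hypothesis, the numerators and the denominator in (4.6), with $f=f_s$, are continuous in $(\epsilon,z,u,y,s)$. The denominator is positive, so both quotients are continuous. ∎

## 5 The completely observed case

When the state is observed, the dynamic programming equation is $W^\epsilon_N=g_N$ and

$$
W^\epsilon_n(x)=\inf_{u\in U}\Big[g_n(x,u)+\epsilon\log\int e^{W^\epsilon_{n+1}(x')/\epsilon}P^\epsilon_n(dx';x,u)\Big].
$$

The same argument gives the convergence asserted in [2, Theorem 2], and Proposition 3.2 is no longer needed.

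**Theorem 2** *Under items 1 and 6 of Assumption A′, $W^\epsilon_n\to W_n$ uniformly on compact subsets of $\mathcal X$, where $W_N=g_N$ and*

$$
W_n(x)=\inf_{u\in U}\sup_{x'}\,[g_n(x,u)+W_{n+1}(x')-H^P_n(x';x,u)].
$$

*Proof.* Put $W^0_n=W_n$ and $w_n=\exp W^\epsilon_n$. Both recursions read $w_n=\inf_u e^{g_n(\cdot,u)}\mathsf P_uw_{n+1}$. By backward induction, Proposition 3.1 and Lemma 2.2(b), each $w_n$ is continuous on $\mathcal E\times\mathcal X$, with $|\log w_n|\le\sum_{k\ge n}\|g_k\|_\infty$. Apply Lemma 2.2(a) to $\log w_n$. ∎

## 6 Appendix: verification of the dynamic programming equation

This standard argument connects (4.2) with the control problem. Assume A′ and fix $\epsilon>0$.

Since $\alpha$ is $\sigma$-finite and charges every ball, any disjoint family of balls in $\mathcal Y$ is countable. Hence $\mathcal Y$ is separable, as is $U$. The Borel $\sigma$-fields of $\mathcal Z_n$, $\mathcal X\times\mathcal Y$ and $\mathcal X\times U$ are therefore product $\sigma$-fields. By Tonelli's theorem, $P^{O,\epsilon}_n(dy;z,u)=\rho^\epsilon_n(z,u,y)\alpha(dy)$. The density $\rho^\epsilon_n$ is continuous by the proof of Proposition 4.1.

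Start from $Z_n=z$ and let $Z_{k+1}=(Z_k,u_k,Y_{k+1})$, where $Y_{k+1}$ is drawn from $P^{O,\epsilon}_k(\cdot\,;Z_k,u_k)$. The value function of [2] is the infimum over admissible controls of

$$
\epsilon\log\mathbb E\,e^{V^\epsilon_N(Z_N)/\epsilon}. \tag{6.1}
$$

Let $T_k(z,u)$ be the expression minimized in (4.2) at time $k$. We proved that it is continuous. Since $T_k\ge V_k^\epsilon$, successive conditioning shows that (6.1) is at least $V^\epsilon_n(z)$ for every control.

Conversely, fix $\delta>0$ and a dense sequence $(a_j)$ in $U$. At time $k$, choose the first $a_j$ for which $T_k(Z_k,a_j)<V^\epsilon_k(Z_k)+\delta$. This recursively defines Borel functions of the observations. For this control, (6.1) is at most $V^\epsilon_n(z)+N\delta$. The infimum is thus $V^\epsilon_n(z)$.

Finally, iterating the third line of (4.1), with $x_0=\xi$, gives

$$
e^{V^\epsilon_N(z_N)/\epsilon}\prod_{k=0}^{N-1}\rho^\epsilon_k(z_{k+1})
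=\int e^{[\sum_{k<N}g_k(x_k,u_k)+g_N(x_N)]/\epsilon}\prod_{k=0}^{N-1}q^\epsilon_{k+1}(y_{k+1};x_{k+1})\,P^\epsilon_k(dx_{k+1};x_k,u_k).
$$

Substitute $u_k=u_k(y_0,\dots,y_k)$ and integrate against $\alpha(dy_1)\cdots\alpha(dy_N)$. By Tonelli's theorem, (6.1) with $n=0$ equals $J^\epsilon(u)$. Hence $\inf_uJ^\epsilon(u)=V^\epsilon_0(y_0)$.
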